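\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\parskip\smallskipamount

\title{The capacity needed to schedule lossy energy stores\\ without foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy stores are often dimensioned as if the future supply-demand
balance were known, and must then be run without that knowledge. We ask
how much extra capacity makes up the difference. For $n$ stores with
round-trip efficiencies $\eta_i$, not all equal to one, let $\kappa$ be
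the worst-case factor by which capacities must be multiplied for a
non-anticipatory policy to leave no more energy unserved than perfect
foresight, on every sample path. We prove that
$V^{1/10}\le\kappa\le V^7$, where $V$ counts the distinct products
$\prod_i\eta_i^{z_i}$ with integer exponents $|z_i|\le2^n$. Thus $\kappa$
is $2^{\Theta(n)}$ for a common efficiency, and is $2^{\Theta(n^2)}$ both
for almost all efficiencies and for the worst ones. For stores on well
separated timescales we find the exact factor which each needs to
preserve complete reliability, whatever the rate constraints, and an
explicit policy attaining it. Exponential growth persists under any fixed
multiple of extra power.
\end{abstract}

\section{Introduction and model}
\label{sec:intro}

When heterogeneous stores only discharge, foresight has no value: a
simple non-anticipatory rule minimises unserved energy on every sample
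path \cite{CZ,ETA,ZTECA}. Zachary, Tindemans, Evans, Cruise and Angeli
\cite{ZTECA} extend this to charging and discharging for stores with a
common round-trip efficiency and proportional parameters. They close by
raising the problem of dimensioning and controlling stores which work on
several timescales and have unequal efficiencies. Zachary \cite{Z} treats
that problem by approximate value functions and finds good performance on
British data. Foresight is known to matter in other storage models
\cite{ADS,MRD}, and its effect on investment is studied in
\cite{Schmidt,SIP}. The closest formulation to ours is the \emph{price of
causality} of Li, Shetty, Poolla and Varaiya \cite{LSPV}. They bound it
by linear programming on a given finite horizon, and compute it exactly
for a class of lossless batteries of short duration.

Here we determine how much capacity replaces foresight in the general
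model of \cite{ZTECA}, with losses and cross-charging, over an unlimited
horizon and with no assumption on the law of the demand. Comparing an
online algorithm with an offline one which has less memory goes back to
Sleator and Tarjan \cite{ST}. Potential arguments which compare a
balancing rule with an adversary's schedule are familiar in packet
routing \cite{ABBS}. Convex invariant regions adapted to a finite set of
directions occur in error diffusion \cite{Adler} and reaction networks
\cite{Craciun}. Our Section~\ref{sec:merit} is in the spirit of these
works. The main difficulties lie beyond it: to find an invariant region
whose size is controlled uniformly in the capacities and efficiencies,
and to show that nothing much smaller will do.

Let $S=\{1,\dots,n\}$, $n\ge2$, be the set of stores. Store $i$ has rate
constraints $P_i,P_i'>0$ and efficiency $\eta_i\in(0,1]$. When its level
falls at rate $r$, which may be negative, it supplies net power
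$\phi_i(r)=\min(r,r/\eta_i)$. A \emph{demand process} is a measurable,
locally bounded function $(d(t),\,t\ge0)$, whose negative values
represent surplus. Given capacities $C=(C_i)$, a \emph{schedule} is a
measurable choice of rates such that, for all $t$,
\begin{gather}
 -P_i'\le r_i(t)\le P_i,\qquad
 y_i(t):=C_i-\int_0^t r_i(u)\,du\in[0,C_i],\qquad i\in S,
 \label{eq:limits}\\
 \min(d(t),0)\le\sum_{i\in S}\phi_i(r_i(t))\le\max(d(t),0).
 \label{eq:balance}
\end{gather}
Stores thus start full and may charge one another. The unserved energy is
\[
 U(T)=\int_0^T\Bigl(d(t)-\sum_{i\in S}\phi_i(r_i(t))\Bigr)^+dt .
\]
A \emph{policy} assigns a schedule to each demand process, and is always
required to be non-anticipatory: the schedule up to time $t$ depends only
on the demand up to time $t$.

We compare a policy for capacities $C$ with arbitrary schedules for
positive \emph{reference} capacities $E=(E_i)$, the rate constraints and
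efficiencies being the same. Let $U_E^*(T)$ be the infimum of the
unserved energy over reference schedules. We say that
\begin{itemize}
\item $C$ \emph{dominates} $E$ if some policy for $C$ has
 $U(T)\le U_E^*(T)$ for every demand process and every $T$;
\item $C$ \emph{covers} $E$ if some policy for $C$ has $U(T)=0$ whenever
 a reference schedule leaves nothing unserved on $[0,T]$.
\end{itemize}
Domination implies covering. Being pathwise, it also compares the
expectation and every quantile of unserved energy in any stochastic
environment. Let $\kappa(\eta)$ be the infimum of those $c$ such that
$cE$ dominates $E$ for all $E$ and all rate constraints. Define
\begin{equation}\label{eq:V}
 G_m=\Bigl\{\prod_{i\in S}\eta_i^{z_i}:
 z_i\in\mathbb Z,\ |z_i|\le2^m\Bigr\},\quad m\ge0,
 \qquad V=|G_n| .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that if any store is lossy
then
\[
 V^{1/10}\le\kappa(\eta)\le V^7 .
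\]

In Section~\ref{sec:merit} we reduce covering and domination to a static
condition on the marginal values of stored energy. In
Section~\ref{sec:general} we verify this condition for arbitrary
capacities, and so obtain the upper bound. In Section~\ref{sec:separated}
we study widely separated capacities and find the exact factor that each
store needs for covering. Section~\ref{sec:growth} combines these results
and considers extra power.

\section{Merit-order policies}
\label{sec:merit}

To treat covering we use the index set $I=S$. To treat domination we use
$I=S\cup\{0\}$, where $0$ is a fictitious store whose output is unserved
demand. It has $\eta_0=1$, $P_0'=0$, the time-varying limit $P_0=d(t)^+$,
and level $y_0(t)=-\int_0^t r_0$, which is unconstrained. We set
$E_0=\infty$.

Given \emph{values} $v\in\R_+^I$, call $\eta_iv_i$ the \emph{bid} and
$v_i$ the \emph{ask} of store $i$. These are its two \emph{quotes}. A
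\emph{best response} of store $i$ to a \emph{price} $\lambda\ge0$ is a
rate maximising $\lambda\phi_i(r)-v_ir$ over $[-P_i',P_i]$. The store
charges at full rate if $\lambda$ is below its bid, discharges at full
rate if $\lambda$ is above its ask, and idles in between. At its bid
every rate in $[-P_i',0]$ is a best response, and at its ask so is every
rate in $[0,P_i]$.

A \emph{merit order} is a listing of the $2|I|$ quotes, regarded as
labels, in which each store's bid precedes its ask. It \emph{fits} $v$ if
the quotes computed from $v$ increase weakly along it. Given a merit
order and a set $F\subseteq S$ of stores barred from charging,
\emph{dispatch} against the current demand $d$ as follows. Start with
$r_i=0$ for $i\in F$ and $r_i=-P_i'$ otherwise. Go through the list,
raising $r_i$ continuously to $0$ at the bid of $i$ and to $P_i$ at its
ask. Stop as soon as $\sum_{i\in I}\phi_i(r_i)\ge d$, or when the list
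ends. The resulting rates satisfy \eqref{eq:balance}. This is essentially
the procedure of \cite[Proposition~2]{Z}.

\begin{lemma}\label{lem:dispatch}
Suppose that the merit order fits $v$ and that $v_i=0$ for $i\in F$. Then
the dispatched rates satisfy $v\cdot r\le v\cdot r^*$ for every $r^*$
within the rate constraints such that $\sum_{i\in I}\phi_i(r_i^*)\ge d$.
\end{lemma}

\begin{proof}
Put $\lambda=0$ if the procedure stops at once. Otherwise, since $r^*$
exists, it stops with $\sum_i\phi_i(r_i)=d$, and we let $\lambda$ be the
quote then reached. In either case each $r_i$ is a best response to
$\lambda$. Hence
$v\cdot(r-r^*)\le\lambda\sum_i(\phi_i(r_i)-\phi_i(r_i^*))\le0$.
\end{proof}

A \emph{reserve function} with constants $(L_i,\,i\in S)$ is a continuous
function $g:\R_+^I\to\R_+$ which is homogeneous of degree one, vanishes
on the coordinate axes, and satisfies $g(v+te_i)-g(v)\le L_it$ for
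$i\in S$ and $t\ge0$. Here $e_i$ is the $i$th unit vector. Say that $v$
is \emph{critical} for $\xi\in\R^I$ if it maximises $g(v)-v\cdot\xi$ over
$\R_+^I$. Given $\eps>0$ and $y\in\R^S$, let $\K(y)$ be the set of
vectors which are critical for some $\xi$ with
\begin{equation}\label{eq:box}
 y_i-E_i-\eps\le\xi_i\le y_i+\eps,\qquad i\in S .
\end{equation}
One should think of $\xi$ as the lead of the policy over a reference
schedule whose levels are unknown.

\begin{theorem}\label{thm:compare}
Let $g$ be a reserve function, and let $C_i>E_i+L_i$ for all $i\in S$.
Suppose that there is an $\eps>0$ such that, for every $y\in\R^S$, a
single merit order fits all members of $\K(y)$. Then $C$ covers $E$ if
$I=S$, and $C$ dominates $E$ if $I=S\cup\{0\}$.
\end{theorem}

\begin{proof}
Decrease $\eps$ so that $C_i>E_i+L_i+\eps$, and choose $h>0$ with
$h(P_i+P_i')\le\eps/4$, for all $i\in S$. At each multiple of $h$, round
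the levels down to multiples of $\eps/4$ to obtain $\hat y$. For the next
$h$ units of time, dispatch by a merit order which fits $\K(\hat y)$,
barring from charging those stores whose level at the start of the period
exceeds $C_i-hP_i'$. This rule is non-anticipatory and never overfills a
store. For the moment we let it ignore the constraints $y_i\ge0$.

Take a reference schedule with rates $r^*$ and levels $x$. If $I=S$,
assume that it leaves nothing unserved on $[0,T]$. Otherwise let $r_0^*$
be its rate of unserved energy, which lies in $[0,d^+]$, and let
$x_0=-\int r_0^*$. In both cases $\sum_{i\in I}\phi_i(r_i^*)\ge d$ almost
everywhere on $[0,T]$. Define the Lipschitz function
\[
 \sigma(t)=\max\Bigl\{g(v)-v\cdot(y(t)-x(t)):
 v\in\R_+^I,\ \sum_{i\in I}v_i=1\Bigr\},\qquad 0\le t\le T.
\]
Since $g(v)\le\sum_{i\in S}L_iv_i$, we have $\sigma(0)\le0$, with strict
inequality if $I=S$. For almost every $t$, and any maximiser $v$ at that
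time, $\sigma'(t)=v\cdot(r(t)-r^*(t))$.

Suppose that $|\sigma(t)|<\eps/2$. By homogeneity, $v$ is critical for
the vector $\xi$ with $\xi_i=y_i(t)-x_i(t)+\sigma(t)$. As
$|y_i(t)-\hat y_i|\le\eps/2$, we have $v\in\K(\hat y)$, so the order in
use fits $v$. If store $i$ is barred, then $\xi_i\ge C_i-E_i-\eps>L_i$,
which forces $v_i=0$. Lemma~\ref{lem:dispatch} now gives
$\sigma'(t)\le0$.

It follows that $\sigma(t)\le\max(\sigma(0),-\eps/2)$ on $[0,T]$. Taking
$v=e_i$ shows that $y_i(t)\ge x_i(t)$ for all $i\in I$. If $0\in I$, the
real stores therefore never fall below zero, and $U(T)=-y_0(T)\le-x_0(T)$
for every reference schedule. This is domination. If $I=S$, the
inequalities are strict, so no store empties on $[0,T]$. We make the rule
feasible for all demand processes by setting every rate to zero from the
first time that a store is empty. This gives covering.
\end{proof}

\section{Stores of arbitrary capacities}
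\label{sec:general}

The following bound does not involve the capacities or the rates. It also
does not deteriorate when efficiencies are small, close to one, or close
to each other.

\begin{theorem}\label{thm:upper}
For all capacities, rate constraints and efficiencies, the capacities
$C_i=3n\,16^nV^2E_i$ dominate $E$.
\end{theorem}

We must prevent two members of $\K(y)$ from ranking a pair of quotes in
opposite ways. To do so we use a reserve function with a kink at every
ratio in the group $G=\bigcup_mG_m$ generated by the efficiencies. One
disagreement then forces further disagreements, involving more and more
stores, until no stores are left. We need weights on $G$ which are
summable but do not lose too much under multiplication.

\begin{lemma}\label{lem:weights}
Let $D=2V^{1/n}$. For $\gamma\in G$ put $w(\gamma)=D^{-m}$, where $m\ge0$
is least with $\gamma\in G_m$, and write $w(A)=\sum_{\gamma\in A}w(\gamma)$.
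Then $w(\gamma^{-1})=w(\gamma)$, $w(G)\le2V$, and for nonempty
$A,A'\subseteq G$ the set of products $AA'$ satisfies
\begin{equation}\label{eq:product}
 w(AA')\ge\min(w(A),w(A'))/D .
\end{equation}
\end{lemma}

\begin{proof}
Symmetry is clear. An integer of modulus at most $2^{qn}$ can be written
as $\sum_{l=0}^{q-1}z_l2^{ln}$ with $|z_l|\le2^n$. Hence
$|G_{qn}|\le V^q$ for integers $q\ge1$, and so $|G_m|\le V^{1+m/n}$. Thus
$w(G)\le\sum_{m\ge0}V^{1+m/n}D^{-m}=2V$.

For \eqref{eq:product}, choose $\gamma_0$ of greatest weight in
$A\cup A'$, say $\gamma_0\in A$. Since $G_mG_m\subseteq G_{m+1}$, we have
$w(\gamma_0\gamma)\ge w(\gamma)/D$ for all $\gamma\in A'$. These products
are distinct, and we sum over $A'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $I=S\cup\{0\}$, $K=(8D)^n=16^nV$ and
\begin{equation}\label{eq:g}
 g(v)=K\sum_{\{i,j\}\subseteq I}\ \sum_{\gamma\in G}
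 w(\gamma)\min(E_i,E_j/\gamma)\min(v_i,\gamma v_j),
\end{equation}
where the outer sum is over pairs of distinct indices. The summand is
unchanged when $(i,j,\gamma)$ is replaced by $(j,i,\gamma^{-1})$, so
either member of a pair may be written first. This is a reserve function
with $L_i=2nKVE_i$, and $C_i>E_i+L_i$. Put $\eps=\frac12\min_{i\in S}E_i$.
Let $v,v'\in\K(y)$ be critical for $\xi,\xi'$ satisfying \eqref{eq:box},
so that $|\xi_i-\xi_i'|\le2E_i$ for $i\in S$. Define
\begin{align*}
 A(i,j)&=\{\gamma\in G: v_i>\gamma v_j,\ v_i'<\gamma v_j'\},\\
 \bar A(i,j)&=\{\gamma\in G: v_i\ge\gamma v_j,\ v_i'\le\gamma v_j'\}.
\end{align*}
Directly from these definitions,
\begin{equation}\label{eq:compose}
 A(i,i)=\emptyset,\qquad \bar A(a,i)\,A(i,j)\subseteq A(a,j).
\end{equation}

Suppose that $v$ and $v'$ rank some two quotes strictly and oppositely.
The quotes must belong to different stores, and for a suitable labelling
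$i,j$ of these stores $A(i,j)$ meets $G_0$. Thus $w(A(i,j))\ge1$. We may
therefore choose nonempty sets $X,Y\subseteq I$, with $|X|+|Y|$ as large
as possible, such that
\begin{equation}\label{eq:XY}
 w(A(i,j))\ge\omega:=(8D)^{2-|X|-|Y|}
 \qquad\text{for all }i\in X,\ j\in Y.
\end{equation}
By \eqref{eq:compose} these sets are disjoint, so $|X|+|Y|\le n+1$ and
$K\omega\ge8$. Also $v_i>0$ on $X$ and $v_j'>0$ on $Y$. Let $X^*$ be the
set of minimisers of $v_i'/v_i$ in $X$, and let $Y^*$ be the set of
minimisers of $v_j/v_j'$ in $Y$.

For $i\in X^*$ and $j\in Y^*$, say that $i$ is \emph{light} in this pair
if those $\gamma\in A(i,j)$ with $\gamma E_i\le E_j$ have total weight at
least $\omega/2$. Say that $j$ is light if those with $\gamma E_i\ge E_j$
do. At least one member of each pair is light, and store $0$ never is. If
some $i\in X^*$ is light in no pair, then every $j\in Y^*$ is light in
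its pair with $i$. Interchanging $(v,X)$ with $(v',Y)$ merely inverts the
sets $A(i,j)$ in \eqref{eq:XY}. We may thus assume that every $i\in X^*$
is light in some pair. In particular $0\notin X^*$.

Let $z$ equal $v$ on $X^*$ and zero elsewhere. By criticality, for
$0<t<1$,
\begin{equation}\label{eq:exchange}
 \frac{g(v-tz)-g(v)+g(v'+tz)-g(v')}{t}
 \le z\cdot(\xi'-\xi)\le2\sum_{i\in X^*}v_iE_i .
\end{equation}
Let $t\downarrow0$. By dominated convergence we may do so term by term in
\eqref{eq:g}. On $X^*$ both $v$ and $v'$ are multiples of $z$, so terms
with both indices in $X^*$ contribute zero. So do those with neither. The
term with $i\in X^*$, $a\notin X^*$ and ratio $\gamma$ contributes
\[
 Kw(\gamma)\min(E_i,E_a/\gamma)\,v_i
 \bigl(\mathbf 1\{v_i'<\gamma v_a'\}-\mathbf 1\{v_i\le\gamma v_a\}\bigr).
\]
The bracket is $1$ when $\gamma\in A(i,a)$, is $-1$ when
$\gamma^{-1}\in\bar A(a,i)$, and is $0$ otherwise. For each $i\in X^*$,
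lightness shows that the positive contributions total at least
$Kv_iE_i\omega/2$.

Negative contributions come only from $a\notin X\cup Y$. Indeed, suppose
that $\bar A(a,i)$ is nonempty. Then $a\notin Y$, by \eqref{eq:compose}
with $j=a$. Moreover $v_a>0$ and $v_a'/v_a\le v_i'/v_i$, so that $a\in X$
would imply $a\in X^*$. Hence \eqref{eq:exchange} gives
\[
 K\sum_{i\in X^*}v_iE_i
 \Bigl(\frac\omega2-\sum_{a\notin X\cup Y}w(\bar A(a,i))\Bigr)
 \le2\sum_{i\in X^*}v_iE_i .
\]
Since $2/K\le\omega/4$, some $i\in X^*$ has
$\sum_{a\notin X\cup Y}w(\bar A(a,i))\ge\omega/4$. Arrange the terms of
this sum in decreasing order. For some $s\ge1$ the $s$th term is at least
$2^{-s}\omega/4$. For each of the first $s$ indices $a$, and each
$j\in Y$, \eqref{eq:product} and \eqref{eq:compose} give
\[
 w(A(a,j))\ge\frac{2^{-s}\omega}{4D}\ge(8D)^{-s}\omega .
\]
Adding these $s$ indices to $X$ preserves \eqref{eq:XY}, contrary to
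maximality.

Thus no two members of $\K(y)$ rank two quotes strictly and oppositely.
For each strict ranking of two quotes which occurs in $\K(y)$, choose a
member exhibiting it, and let $\bar v$ be the sum of the chosen members.
Then $\bar v$ exhibits all these rankings. Sorting its quotes, with bids
first in case of ties, gives a merit order which fits all of $\K(y)$.
Theorem~\ref{thm:compare} completes the proof.
\end{proof}

\section{Stores on separated timescales}
\label{sec:separated}

Say that $E$ is \emph{$\theta$-separated} if $E_{i+1}\le\theta E_i$ for
all $i<n$. For fixed rates and small $\theta$, this is the situation of
several timescales envisaged in \cite{ZTECA}. Define sets of ratios by
\begin{equation}\label{eq:R}
 R_n=\{1\},\qquad R_{k-1}=R_k\,\{\eta_k^{-1},1,\eta_k\}\,R_k ,
\end{equation}
so that
$R_k=\{\prod_{a>k}\eta_a^{z_a}:z_a\in\mathbb Z,\ |z_a|\le2^{a-k-1}\}$.
These turn out to be the exchange rates at which the stores smaller than
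store $k$ can relay energy. The set $R_k$ appears twice in \eqref{eq:R}
because the same small stores can be used first to fill store $k$ and
later to empty it. This doubling is the source of the exponential growth.
For $0\le j<k$ put
\begin{equation}\label{eq:N}
 \Gamma_{kj}=\{1,\eta_k^{-1}\}\,R_k\,\{1,\eta_j\},\qquad
 N_k=1+\sum_{j=1}^{k-1}|\Gamma_{kj}| .
\end{equation}
For positive values, $v_k/v_j\in\Gamma_{kj}$ exactly when a quote of $k$
and a quote of $j$ have their ratio in $R_k$. We show that $N_k$ is
precisely the factor which store $k$ needs for covering.

\begin{theorem}\label{thm:bands}
For any $E$, choose $W_n,\dots,W_1$ in turn so that
\[
 W_k>E_k+s_k,\qquad\text{where }
 s_k=\sum_{a>k}W_a\sum_{\gamma\in\Gamma_{ak}}\gamma .
\]
Then, for all rate constraints, the capacities $N_kW_k$ cover $E$, and
the capacities $(N_k+|\Gamma_{k0}|)W_k$ dominate $E$.
\end{theorem}

\begin{proof}
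Take $I=S$ for the first claim and $I=S\cup\{0\}$ for the second. The
\emph{thresholds} of store $k$ are the linear forms $\gamma v_j$ with
$j\in I$, $j<k$ and $\gamma\in\Gamma_{kj}$. Let there be $m_k$ of them,
so that the stated capacity is $(m_k+1)W_k$. The reserve function
\[
 g(v)=\sum_{k\in S}W_k\sum_{j\in I,\,j<k}\ \sum_{\gamma\in\Gamma_{kj}}
 \min(v_k,\gamma v_j)
\]
has constants $L_k=m_kW_k+s_k$, and $(m_k+1)W_k>E_k+L_k$.

Choose $\eps>0$ with $2\eps<W_k-E_k-s_k$ for all $k$. Given $y$, let
$b_k$ be $\lfloor(y_k+\eps)/W_k\rfloor$, truncated to $[0,m_k]$. Let
$v\in\K(y)$, and suppose that $m'$ thresholds of $k$ exceed $v_k$, while
$m''$ are at least $v_k$. Criticality and the right derivative in $v_k$
give $m'W_k\le\xi_k\le y_k+\eps$. If $v_k>0$, the left derivative gives
$m''W_k\ge\xi_k-s_k>y_k+\eps-W_k$. If $v_k=0$, then $m''=m_k$. In all
cases
\begin{equation}\label{eq:rank}
 m'\le b_k\le m'' .
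\end{equation}

We construct positive values $\bar v_j$, depending only on $y$, with the
following property. For $i<j$ and $\gamma\in\Gamma_{ji}$, the number
$\bar v_j-\gamma\bar v_i$ is nonzero, and for every $v\in\K(y)$ the
number $v_j-\gamma v_i$ is zero or has the same sign. Give the first
index of $I$ the value $1$, and suppose that the indices below $k$ have
been dealt with. For $i<j<k$, \eqref{eq:R} and $R_k^{-1}=R_k$ give
\[
 \Gamma_{kj}^{-1}\Gamma_{ki}
 =\{1,\eta_j^{-1}\}\,R_{k-1}\,\{1,\eta_i\}\subseteq\Gamma_{ji}.
\]
As in Fourier--Motzkin elimination, every comparison between two
thresholds of $k$ has therefore already been settled. The thresholds are
distinct at $\bar v$, and are weakly in the same order at every
$v\in\K(y)$. Choose $\bar v_k>0$ different from all of them, with exactly
$b_k$ above it. By \eqref{eq:rank}, at any $v\in\K(y)$ those $b_k$
thresholds are at least $v_k$ and the others are at most $v_k$. This
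continues the induction.

Since $1\in R_k$, these comparisons include all those between quotes of
different stores. The merit order of $\bar v$ therefore fits $\K(y)$, and
Theorem~\ref{thm:compare} applies.
\end{proof}

The resulting policy is explicit. Store $k$ is divided into bands of
width $W_k$, and the band containing its level fixes the rank of its
value among thresholds set by the larger stores. For $\theta$-separated
capacities we may take $W_k=(1+O(\theta))E_k$. The next theorem shows
that none of the $N_k$ bands can then be spared, even if the law of the
demand is known and the other stores are enlarged by any fixed factor.

\begin{theorem}\label{thm:lower}
Fix the rate constraints and efficiencies, a store $k$, and constants
$c<N_k$ and $M$. There is a $\theta>0$ such that, for each
$\theta$-separated $E$, there is a random piecewise constant demand
process with the following properties. Every path is completely served by
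a reference schedule. Every policy with $C_k\le cE_k$, and $C_i\le ME_i$
for all $i$, has
\[
 \liminf_{T\to\infty}\Ex\,U(T)/T>0 .
\]
\end{theorem}

We build the demand together with its reference schedule and a system of
prices. Constants implicit in $O(\cdot)$ may depend on the fixed data and
on the values chosen below. They do not depend on $E$, on $\theta\le1$,
or on the length of the construction. Put $E_{n+1}=0$.

A \emph{step} specifies a duration, a positive price $\lambda$, positive
values $v$, and best responses $r_i^*$. Its demand is
$d=\sum_i\phi_i(r_i^*)$. Where a best response is not specified, we make
a fixed arbitrary choice. If $r$ are the rates of any policy during the
step, then
\begin{equation}\label{eq:dual}
 \lambda\Bigl(d-\sum_i\phi_i(r_i)\Bigr)\ge v\cdot(r^*-r)
 =v\cdot(\dot y-\dot x),
\end{equation}
where $y$ and $x$ are the policy and reference levels. A \emph{spell} of
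store $a$ is a maximal interval on which its value is constant. The
integral of $v_a(\dot y_a-\dot x_a)$ over a spell is $O(E_a)$, however
long the spell may be.

An \emph{$m$-script} is a finite sequence of steps in which
$v_1,\dots,v_m$ are constant, and in which every store $a>m$, if started
at $E_a/2$, stays in $[0,E_a]$ and finishes at $E_a/2$. Its \emph{cost}
is the sum over $a>m$ of $E_a$ times the number of spells of $a$. Cost is
subadditive under concatenation.

The simplest example is a \emph{reset} of store $m$, which moves its
level by a prescribed amount $b$. This is one step, whose price is the
bid or the ask of $m$ according to the sign of $b$. Store $m$ runs at
full rate, while each store $a>m$ is given the value $\lambda$ and idles.
A reset has duration $O(|b|)$ and cost $O(E_{m+1})$.

\begin{lemma}\label{lem:relay}
Fix positive $v_1,\dots,v_m$ and distinct $i,j\le m$. Suppose that a
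quote of $i$ and a quote of $j$ have their ratio in $R_m$. For every
$B>0$ there is a pair of $m$-scripts with identical durations, prices,
values and demands, such that:
\begin{enumerate}
\item[(i)] relative to the first, the second leaves $B/v_i$ more energy
 in store $i$, $B/v_j$ less in store $j$, and the same in every other
 store;
\item[(ii)] each has duration $O(B)$ and cost $O(\theta B+E_{m+1})$.
\end{enumerate}
The prices and values lie in a finite set independent of $B$ and $E$.
\end{lemma}

\begin{proof}
We use downward induction on $m$. If $m=n$, the two quotes coincide, and
we take their common value as the price $\lambda$. The net outputs of $i$
and $j$ can then each vary over a nondegenerate interval of best
responses. Choose two rate vectors with the same total output, the second
having the output of $i$ lower, and that of $j$ higher, by a fixed
$\alpha>0$. In the second, $v_ir_i^*$ is lower and $v_jr_j^*$ is higher by
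$\lambda\alpha$. One step of duration $B/(\lambda\alpha)$ suffices.

Assume the lemma for $m$, and let $i,j\le m-1$ have quotes with ratio in
$R_{m-1}$. By \eqref{eq:R} we can choose $v_m$ so that both $(m,j)$ and
$(i,m)$ satisfy the hypothesis for $m$. For a small constant $\beta>0$,
put $\ell=\lceil B/(\beta E_m)\rceil$ and $b=B/\ell$. Repeat the
following round $\ell$ times. Apply the pair for $(m,j)$ and then the
pair for $(i,m)$, each with amount $b$, and then reset store $m$ to
$E_m/2$. Use first members throughout to form the first script, and
second members to form the second.

The two differences in the level of store $m$ cancel, so the reset is the
same in both scripts. A round lasts $O(b)=O(\beta E_m)$. For small enough
$\beta$, store $m$ therefore stays in $[0,E_m]$. We thus have two
$(m-1)$-scripts which satisfy (i) and have duration $O(B)$. Their cost is
at most $E_m+\ell\,O(\theta b+E_{m+1})$. This is $O(\theta B+E_m)$,
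because $\ell E_{m+1}\le\theta B/\beta+E_{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $N=N_k$, and choose $\delta\in(0,\frac12)$ with $(1-2\delta)N>c$.
Choose positive $v_1,\dots,v_{k-1}$ so that the $N-1$ numbers
$\gamma v_j$, with $1\le j<k$ and $\gamma\in\Gamma_{kj}$, are distinct.
Call them $p_1,\dots,p_{N-1}$, and add two end points so that
$0<p_0<p_1<\dots<p_N$. Let $(Z_\nu,\,\nu\ge1)$ be the stationary
nearest-neighbour Markov chain on $\{0,\dots,N\}$ with
\begin{equation}\label{eq:chain}
 \mathbb P(Z_\nu=s,\ Z_{\nu+1}=s')=\frac{\Phi}{|p_s-p_{s'}|},
 \qquad |s-s'|=1,
\end{equation}
where $\Phi>0$ is the normalising constant. Put
$\Delta_\nu=p_{Z_{\nu+1}}-p_{Z_\nu}$. Then
$\Ex\Delta_\nu^+=\Ex\Delta_\nu^-=N\Phi$. The conditional mean of
$\Delta_\nu$ is zero at interior states and negative at $N$, while
$\Ex(\Delta_\nu\mathbf 1\{Z_\nu=0\})=\Phi$. Consequently
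\begin{equation}\label{eq:martingale}
 \Ex(\Delta_\nu Y)\le\Phi C_k
 \quad\text{for every function $Y$ of $Z_1,\dots,Z_\nu$ with values in
 $[0,C_k]$.}
\end{equation}

Begin with a demand which discharges the reference stores, one at a time,
to half their capacities, and which ends at time $T_0$. Thereafter make
one \emph{visit} for each $\nu$. This is a $k$-script with
$v_k=p_{Z_\nu}$. It ends at a time $T_\nu$, with
\begin{equation}\label{eq:level}
 x_k(T_\nu)=
 \begin{cases}
 (1-\delta)E_k,&\Delta_\nu>0,\\
 \delta E_k,&\Delta_\nu<0.
 \end{cases}
\end{equation}
At the end states the sign of $\Delta_\nu$ is certain, and the visit is
just a reset of store $k$. At an interior state we have
$v_k/v_j\in\Gamma_{kj}$ for some $j<k$. Here we first reset store $k$ to
$\delta E_k$, and then perform $\ell$ rounds. Each round applies
Lemma~\ref{lem:relay} to $(k,j)$, with $m=k$ and
$B=(1-2\delta)v_kE_k/\ell$, followed by the reset of store $k$ which
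undoes its net change under the \emph{first} script. The reference
follows the first scripts if $\Delta_\nu<0$ and the second if
$\Delta_\nu>0$. This gives \eqref{eq:level}, and the demand is the same
in the two cases. If $\ell$ is a large enough constant, store $k$ moves
by at most $\delta E_k$ within a round, and so stays in $[0,E_k]$. A
visit has duration $O(E_k)$ and cost $O(\theta E_k)$.

To keep the larger stores within their capacities, we insert resets
between visits. Call a visit a $k$-block. For $j<k$, a $j$-block consists
of $\lfloor\beta_jE_j/E_{j+1}\rfloor$ successive $(j+1)$-blocks, followed
by a reset of store $j$ to $E_j/2$. Inductively, a $j$-block lasts
$O(E_j)$, and the constant $\beta_j>0$ can be chosen so that store $j$
moves by at most $E_j/2$ before its reset. The smaller stores idle during
that reset. For small $\theta$, a $j$-block contains at least a constant
multiple of $E_j/E_k$ visits. The whole demand process is an infinite
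sequence of $1$-blocks. The reference serves it exactly, and
$T_J=O(JE_k+E_1)$. The demand up to $T_\nu$, and hence $y_k(T_\nu)$,
depends only on $Z_1,\dots,Z_\nu$.

Now integrate \eqref{eq:dual} over $[T_0,T_J]$, and let $\Lambda$ be the
largest price used. The visits have total cost $O(\theta JE_k)$. For each
$j<k$ there are $O(JE_k/E_j)$ resets of store $j$. Each adds at most two
spells for each store $a>j$, and so has an effect $O(E_{j+1})$. These
effects also total $O(\theta JE_k)$. Apart from such resets the values of
the stores $j<k$ are constant, and so they contribute $O(E_1)$. Summation
by parts for store $k$ now yields
\[
 \Lambda U(T_J)\ge\sum_{\nu=1}^J\Delta_\nu\bigl(x_k(T_\nu)-y_k(T_\nu)\bigr)
 -O(\theta JE_k+E_1).
\]
By \eqref{eq:martingale} and \eqref{eq:level},
\[
 \Lambda\,\Ex\,U(T_J)\ge
 JE_k\bigl[\Phi((1-2\delta)N-c)-O(\theta)\bigr]-O(E_1).
\]
The bracket is positive for small $\theta$. The result follows, since $U$
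is increasing and $T_J=O(JE_k+E_1)$.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix any rate constraints and efficiencies, and positive $c_1,\dots,c_n$.
For all sufficiently small $\theta$ and all $\theta$-separated $E$, the
capacities $(c_kE_k)$ cover $E$ if $c_k>N_k$ for every $k$, and fail to
cover $E$ if $c_k<N_k$ for some $k$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} remains true for policies which have an exact
forecast over a horizon $H\le\theta E_k/(P_k+P_k')$. The level of store
$k$ at time $(T_\nu-H)^+$ is then a function of $Z_1,\dots,Z_\nu$, and is
within $\theta E_k$ of $y_k(T_\nu)$. The extra error is of the order
already allowed for.
\end{remark}

\begin{example}\label{ex:counts}
For a common efficiency $\eta<1$, the set $\Gamma_{kj}$ with $j\ge1$
consists of the powers $\eta^z$ with $|z|\le2^{n-k}$. Hence
\[
 N_k=1+(k-1)(2^{n-k+1}+1).
\]
With two stores, the smaller has four bands. In the lowest it may be
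cross-charged from the larger store. In the second it is charged first
and discharged last, and in the third these priorities are reversed. In
the highest it may cross-charge the larger store.

Suppose instead that the efficiencies are \emph{multiplicatively
independent}, meaning that $\prod_i\eta_i^{z_i}\ne1$ for every nonzero
integer vector $z$. This holds for almost all efficiencies. Then
\[
 N_k=1+4(k-1)\prod_{m=1}^{n-k}(2^m+1).
\]
The long, medium and short stores of \cite{Z} have efficiencies $0.4$,
$0.7$ and $0.9$, which are independent. In the limit of separated
timescales their factors are therefore $1$, $13$ and $9$.
\end{example}

\section{Growth with the number of stores}
\label{sec:growth}

The results of the last two sections match up to a fixed power, for every
vector of efficiencies which involves some loss.

\begin{theorem}\label{thm:main}
If $\eta_i<1$ for at least one $i$, then
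\[
 V^{1/10}\le\kappa(\eta)\le3n\,16^nV^2\le V^7 .
\]
The same bounds hold if $\kappa$ is defined by covering instead of
domination.
\end{theorem}

\begin{proof}
The middle inequality is Theorem~\ref{thm:upper}. The last holds because
one lossy store already makes $V>2^{n+1}$.

By Theorem~\ref{thm:lower}, $\kappa(\eta)\ge N_2>|\Gamma_{21}|$, however
the stores are labelled. Put $m=\lfloor n/2\rfloor$ and $\ell=2^{m-1}+1$.
Then $\ell\ge2^{(m+1)/2}$, and so $\ell^5>2^{n+1}$. Split the stores into
two sets, of sizes $m$ and $n-m$. Let $H$ be either set, and give its
members the last labels, all of which exceed $m$. In $\Gamma_{21}$ the
exponents of the $\eta_a$, $a\in H$, range independently over at least
$\ell$ consecutive integers. Hence the set
$Q=\{\prod_{a\in H}\eta_a^{z_a}:0\le z_a<\ell\}$ has at most
$\kappa(\eta)$ elements. By writing $z_a+2^n$ in base $\ell$, we see that
there are at most $|Q|^5$ products $\prod_{a\in H}\eta_a^{z_a}$ with
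$|z_a|\le2^n$. Multiplying the bounds for the two sets gives
$V\le\kappa(\eta)^{10}$.
\end{proof}

\begin{corollary}
If the efficiencies less than one take $q\ge1$ distinct values, and these
values are multiplicatively independent, then
$\kappa(\eta)=2^{\Theta(qn)}$ with absolute implied constants. Further,
\[
 2^{(n-1)(n-2)/2}\le\sup_{\eta\in(0,1]^n}\kappa(\eta)\le2^{2n^2+O(n)} .
\]
\end{corollary}

\begin{proof}
For the first claim, $(2^{n+1}+1)^q\le V\le(n2^{n+1}+1)^q$. For the
second, use the value of $N_2$ for independent efficiencies in
Example~\ref{ex:counts}, and Theorem~\ref{thm:upper} with
$V\le(2^{n+1}+1)^n$.
\end{proof}

The demand in Theorem~\ref{thm:lower} keeps stores at their rate limits,
so one might hope that spare power would remove the exponential growth.
For domination it does not.

\begin{theorem}\label{thm:power}
Let $N$ be the number of distinct products $\prod_{a\in A}\eta_a$ with
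$A\subseteq\{2,\dots,n\}$, so that $N=2^{n-1}$ for almost all
efficiencies. Let $c<N$ and $M\ge1$. There are reference capacities and
rate constraints for which no policy with $C_1\le cE_1$, with
$C_i\le ME_i$ for all $i$, and with rate constraints $MP_i,MP_i'$,
achieves $U(T)\le U_E^*(T)$ for all demand processes and all $T$.
\end{theorem}

\begin{proof}
Take $E_i=\theta^{i-1}$ and $P_i=P_i'=\theta^{1-i}$. Let
$p_1<\dots<p_N=1$ be the products, put $p_0=0$, and use the chain
\eqref{eq:chain}. A preliminary demand empties the reference stores
$2,\dots,n$. A visit to state $s$ begins with a surplus which just
refills store $1$ at its full rate. During this period we set $v_1=p_s$
and $\lambda=\eta_1p_s$, and the other stores idle with value $\lambda$.
If $s=0$, the visit ends here.

Otherwise choose $1=a_0<a_1<\dots<a_m$ with
$\eta_{a_1}\cdots\eta_{a_m}=p_s$, and put $u_l=\prod_{l'>l}\eta_{a_{l'}}$.
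To \emph{drain} store $a_m$, discharge it at full rate into an equal
demand until it is empty. To drain store $a_l$ with $l<m$, repeat the
following until it is empty. With $d=0$, discharge it at full rate into
$a_{l+1}$ until the one is empty or the other full, and then drain
$a_{l+1}$. The demand in the rest of the visit is that generated by
draining store $1$. The reference carries out this operation if
$\Delta_\nu<0$. If $\Delta_\nu>0$ it idles and leaves the demand
unserved. Thus $x_1(T_\nu)=\mathbf 1\{\Delta_\nu>0\}$, while the demand
up to $T_\nu$ depends only on $Z_1,\dots,Z_\nu$.

In both cases, during the periods assigned to the discharge of $a_l$,
set $\lambda=u_l$. Give store $a_{l+1}$, if it exists, the value
$u_{l+1}$, and give every other store $i\ge a_l$ the value $u_l$. Give a
store $i<a_l$ the value $u_{l'}$, where $a_{l'}\le i<a_{l'+1}$. In
particular $v_1=p_s$ throughout the visit.

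Let $U^{\rm ref}$ be the unserved energy of the reference. Since
$\eta_{a_{l+1}}u_{l+1}=u_l$, and $\lambda=1$ whenever $d>0$, we have
$\dot U^{\rm ref}=\lambda d-v\cdot r^*$ throughout. For $i\ge a_l$ the
price lies between the quotes of $i$, so that
$\lambda\phi_i(r)\le v_ir$ for \emph{every} real $r$. The stores $i<a_l$
have rates $O(\theta P_{a_l})$. As $0\le\lambda\le1$, it follows that
\[
 \dot U-\dot U^{\rm ref}\ge v\cdot(\dot y-\dot x)-O(\theta P_{a_l}).
\]
During the refill the same holds with no error term. The periods assigned
to $a_l$ last at most $1/P_{a_l}$ in total, so the error is $O(\theta)$
per visit.

For $i\ge2$, let $l$ be greatest with $a_l<i$. The value of $i$ is
constant throughout each drain of $a_l$. At most one unit of energy
passes through each store, so the drains of $a_0,\dots,a_l$ number
$O(1/E_{a_l})$ per visit. The same bound holds for the spells of $i$,
which therefore contribute $O(E_i/E_{a_l})=O(\theta)$ per visit. Summing
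by parts for store $1$ and using \eqref{eq:martingale}, we obtain
\[
 \Ex\bigl(U(T_J)-U^{\rm ref}(T_J)\bigr)\ge
 J\bigl[\Phi(N-c)-O(\theta)\bigr]-O(1).
\]
This is positive for small $\theta$ and large $J$. Hence
$U(T_J)>U_E^*(T_J)$ on some path.
\end{proof}

\section{Concluding remarks}

The capacity which replaces foresight is governed by the number of
different exchange rates at which stores can pass energy to one another.
A planner with foresight can use the same capacity to hedge at each of
these rates in turn, whereas an operator without it needs a separate band
for each. When all stores are lossless the rates coincide, and
\eqref{eq:N} gives $N_k=k$. A single lossy store is enough to make the
worst-case factor exponential. On the other hand $N_1=1$ always: on
separated timescales, complete reliability can be preserved by enlarging
only the smaller stores, with a vanishing proportional increase in total
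capacity.

The lower bounds use specially constructed demand processes, and the
unserved energy which they force may be very small. They limit what can
be guaranteed, and do not conflict with the good performance on weather
data reported in \cite{Z}. We have not determined the leading constant in
$\log_2\sup_\eta\kappa(\eta)=\Theta(n^2)$, which our bounds place between
$1/2$ and $2$. On separated timescales the factors are exact for
covering, while for domination we know only that $N_k$ is necessary and
that any factors exceeding $N_k+|\Gamma_{k0}|$ suffice. It also remains
open whether a factor $2^{O(n)}$ always suffices when power is enlarged
together with capacity.

\end{document}
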